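# The Largest Possible Gap in the Fractional Clique Cover Bound for Non-Submodular Greedy Maximization with Limited Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biggs, McMahon, Baldoni, and Stilwell proved that the greedy algorithm with limited information attains a fraction of order $1/k^*(G)$ of the optimum, where $k^*(G)$ is the fractional clique cover number of the communication graph. We determine how far the true worst-case ratio of a graph can exceed this guarantee. Fix a bound $\beta<1$ on the inverse curvature and a planning accuracy $\eta\ge1$, and leave the generalized curvature unrestricted. Over graphs with $N$ agents, the largest gap is a factor $N\cdot2^{-\Theta(\sqrt{\log N})}$. For every $\varepsilon>0$, we construct explicit graphs of bounded clique number on which the guarantee is $O(1/N)$ and the true ratio is $\Omega(N^{-\varepsilon})$. Conversely, every graph with clique number $\omega$ has ratio at most $4N^{-1/(1+\log_2\omega)}$, already for submodular objectives. For fixed $\omega\ge 2$, this exponent is optimal up to an absolute constant factor.

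## I. INTRODUCTION

A team that plans greedily lets its agents choose in turn, each taking the action that adds the most to the choices it has heard about. When messages are lost, the quality of the joint plan depends on the graph $G$ that records who heard from whom. We ask how accurately the cliques of $G$ predict that quality.

With complete information and a monotone submodular objective, the greedy algorithm attains half of the optimum [2], and more when the curvature is small [3]. The model with limited information is due to [4]. The guarantee $1/(1+k^*(G))$ was proved in [5], and worst-case objectives for individual graphs are computed by linear programming in [6]. A recent survey is [7]. Biggs et al. [1] extended the guarantee of [5] to non-submodular objectives and approximate planning, and suggested that their bound could be tightened. The proofs in [1] and [5] add up marginal rewards one clique at a time, so they give only $O(1/N)$ when all cliques have bounded size.

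**Contributions:** Theorem 1 constructs graphs with small cliques on which the greedy algorithm far outperforms the bound of [1], for every objective of bounded inverse curvature. Theorem 2 limits this effect on all graphs. Theorem 3 combines the two and determines the largest gap up to the constant in the exponent $\sqrt{\log N}$.

The closest work to Theorem 1 is [1] and [5]. Theorem 1 of [5], in the version at arXiv:1807.10639, also asserts that the submodular ratio never exceeds $1/k^*(G)$. Our examples contradict that assertion, and Section IV locates the gap in its proof. The guarantee $1/(1+k^*(G))$ is unaffected. The cost of ignoring agents is bounded in [8] by redundancies that depend on the objective, whereas our bound depends only on the graph, the curvatures, and $\eta$. In index coding, submodularity was used in [9] to beat the analogous combinatorial bound by a factor of about $N^{0.139}$. Explicit graphs with bounded clique number and independence number $N^\varepsilon$ appear in [10], but a small independence number does not by itself give a greedy guarantee.

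The closest technique to Theorem 2 is the construction of matroids from expanders by Balcan and Harvey [12], on which our objective is modeled. The usual hard instances, such as those in [5, Corollary 1], come from independent sets. Through Ramsey's theorem they give an exponent of order $1/\omega$, which we improve to the optimal order $1/\log\omega$.

**Paper Overview:** Sections II and III give the model and the curvature assumptions. Section IV states the main results. Section V defines the graphs, and Section VI establishes their properties. Section VII concludes. The longer proofs are in the appendices.

## II. Mathematical Preliminaries

Logarithms are to base 2. Agents $1,\dots,N$ have disjoint, finite, nonempty action sets $\mathcal X_i$ with union $\mathcal V$. A joint plan contains one action of each agent, and $x^*$ denotes a joint plan maximizing $f:2^{\mathcal V}\to\mathbb R$. The marginal reward of $\mathcal Z$ given $\mathcal S$ is
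$$\Delta(\mathcal Z\mid\mathcal S)=f(\mathcal Z\cup\mathcal S)-f(\mathcal S).$$

The communication graph $G$ gives agent $i$ a set of in-neighbors $\mathcal N_i\subseteq\{1,\dots,i-1\}$, whose chosen actions form the set $x_{\mathcal N_i}$.

**Definition 1 (Greedy Plan [1]).** For $\eta\ge1$, a joint plan $x$ is *$\eta$-greedy* if, for every $i$,
$$\eta\,\Delta(x_i\mid x_{\mathcal N_i})\ge\max_{v\in\mathcal X_i}\Delta(v\mid x_{\mathcal N_i}).$$

Two agents are *adjacent* if one is an in-neighbor of the other. A clique is a set of pairwise adjacent agents, and $\omega(G)$ is the largest size of a clique. The number $k^*(G)$ is the least total of nonnegative weights on cliques that covers each agent with weight at least one. Summing these constraints gives
$$N/\omega(G)\le k^*(G)\le N. \tag{1}$$

For any joint plan $x$, the total reward that the agents anticipate is
$$W(x)=\sum_{i=1}^N\Delta(x_i\mid x_{\mathcal N_i}).$$

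## III. Properties of the Objective Function

All objectives are normalized ($f(\emptyset)=0$) and monotone.

**Definition 2 (Curvatures [13]).** The objective has *generalized curvature* at most $\alpha$ and *inverse curvature* at most $\beta$ if, whenever $\mathcal S\subseteq\mathcal T$ and $v\notin\mathcal T$,
$$\Delta(v\mid\mathcal T)\ge(1-\alpha)\Delta(v\mid\mathcal S),\qquad \Delta(v\mid\mathcal S)\ge(1-\beta)\Delta(v\mid\mathcal T).$$

The case $\beta=0$ is submodularity, and $\alpha=1$ is no restriction. We assume $0\le\alpha\le1$ and $0\le\beta<1$, and write
$$\gamma=1-\beta,\qquad\kappa=\eta-(1-\alpha)\gamma\ge0.$$
Adding the elements of a set $\mathcal Z$ one at a time shows that
$$\gamma\,\Delta(\mathcal Z\mid\mathcal T)\le\Delta(\mathcal Z\mid\mathcal S)\qquad\text{for }\mathcal S\subseteq\mathcal T. \tag{2}$$
This holds even if $\mathcal Z$ meets $\mathcal T$, since shared elements contribute zero on the left.

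The following inequality is an intermediate step in [1].

**Lemma 1.** Every $\eta$-greedy plan satisfies $f(x^*)\le f(x)+(\kappa/\gamma)W(x)$.

*Proof.* Let $W'\le W(x)$ be the sum of $\Delta(x_i\mid x_{\mathcal N_i})$ over the agents with $x_i\ne x_i^*$. Adding their optimal actions to $x$ gives $f(x\cup x^*)\le f(x)+(\eta/\gamma)W'$. Adding their greedy actions to $x^*$ gives $f(x\cup x^*)\ge f(x^*)+(1-\alpha)W'$. Combine the two. ∎

## IV. Bounds on the Gap in the Fractional Clique Cover Guarantee

In our notation, Theorem 2 of [1] says that every $\eta$-greedy plan satisfies
$$\frac{f(x)}{f(x^*)}\ge\frac{\gamma^2}{\gamma^2+\kappa\,k^*(G)}. \tag{3}$$

For fixed $\alpha<1$, this bound can be loose for a simple reason. We then have $W(x)\le f(x)/(1-\alpha)$, so Lemma 1 gives the ratio $(1-\alpha)\gamma/\eta$ on every graph. We therefore measure the gap at $\alpha=1$, which is also the value used in the search application of [1].

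**Definition 3 (Worst-Case Ratio).** Fix $\beta$ and $\eta$. Let $\rho(G)$ be the infimum of $f(x)/f(x^*)$ over all action sets, all objectives with inverse curvature at most $\beta$ and $f(x^*)>0$, and all $\eta$-greedy plans. Let
$$B(G)=\frac{\gamma^2}{\gamma^2+\eta\,k^*(G)}$$
be the lower bound on $\rho(G)$ given by (3).

### A. Graphs with Small Cliques and a Strong Guarantee

**Theorem 1.** Let $d\ge1$, $q\ge2$, and $1\le N\le q^d$ be integers. On every $(d,q)$-prefix graph with $N$ agents (Definition 4), every $\eta$-greedy plan for an objective with curvatures at most $\alpha$ and $\beta$ satisfies
$$\frac{f(x)}{f(x^*)}\ge\frac{\gamma^{d+1}}{\gamma^{d+1}+\kappa\,dq^2}. \tag{4}$$
Moreover:

1. If $q$ is prime, an explicit such graph has $\omega(G)\le(3d)^{8d}$.
2. If $q\ge2^{80d}$, some such graph has $\omega(G)\le2^{18d}$.

Theorem 1 follows from Lemma 1 and Theorems 4–6 in Section VI.

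Fix $d$ and let $N=q^d$ grow with $q$ prime. Then $B(G)=O(1/N)$ by (1), which is the same order as for a team with no communication. Yet $\rho(G)=\Omega(N^{-2/d})$.

This rules out the bound $\rho(G)\le1/k^*(G)$ asserted in [5]. The argument there chooses weights that total at most one on each clique and truncates their sum at one. It requires each agent's marginal reward, given its in-neighbors, to equal its weight. That can fail when the in-neighbors do not form a clique. On a five-cycle with weights $1/2$, for example, the last agent's marginal reward is zero.

### B. A Limit That Holds on Every Graph

**Theorem 2.** Suppose that some $n\ge1$ agents of $G$ induce a subgraph with clique number at most $\omega$. Then
$$\rho(G)\le4\,n^{-1/(1+\log\omega)}. \tag{5}$$
This holds already for submodular objectives, exact planning, and at most two actions per agent.

The proof is in Appendix C. It does not depend on the order of the agents or on how ties are broken.

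### C. The Size of the Gap

**Theorem 3.** Fix $\beta\in[0,1)$ and $\eta\ge1$. Implied constants may depend on both.

1. As $N\to\infty$, the maximum over graphs with $N$ agents satisfies
$$\max_G\frac{\rho(G)}{B(G)}=N\cdot2^{-\Theta(\sqrt{\log N})}.$$
2. For each integer $\omega\ge2$ there is $c=c(\omega,\beta,\eta)>0$ such that, for every number $N$ of agents,
$$c\,N^{-72/\log\omega}\le\max_{G:\ \omega(G)\le\omega}\rho(G)\le4N^{-1/(1+\log\omega)}.$$
3. If $\beta=0$, then for each $\varepsilon\in(0,1)$ there is an explicit infinite family of graphs with
$$k^*(G)\ge N^{1-\varepsilon}\qquad\text{and}\qquad\rho(G)\ge(\log N)^{-O(1/\varepsilon)}.$$

The proof is in Appendix D. Part 2 shows that reaching a ratio of order $N^{-\varepsilon}$ with bounded cliques requires clique size $2^{\Omega(1/\varepsilon)}$ as $\varepsilon\to0$, and that size $2^{O(1/\varepsilon)}$ suffices.

## V. The Prefix Graphs

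Let $\Sigma=\{0,\dots,q-1\}$. Words over $\Sigma$ of equal length are ordered lexicographically. We write $pa$ for the word $p$ followed by the letter $a$, and $v_{1:h}$ for the first $h$ letters of $v$. A *coloring* $\chi$ assigns an element of $\Sigma$ to every word of length $1,\dots,d$.

**Definition 4 (Prefix Graph).** The agents of a *$(d,q)$-prefix graph* are any $N$ distinct words of length $d$, planning in lexicographic order. Given a coloring $\chi$, agent $u$ is an in-neighbor of $v$ if, for some level $h$, the prefixes $u_{1:h}=p'a'$ and $v_{1:h}=pa$ satisfy
$$p'<p,\qquad a'<a,\qquad\chi(p'a)=\chi(pa). \tag{6}$$

View the agents as leaves of a tree. At level $h$, an agent below $pa$ receives no links from the earlier siblings of $pa$. Such links would create large cliques. It hears instead from the earlier siblings of those preceding nodes $p'a$ that have the same color. These substitute links will pay for the missing information.

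The *label* of a word $pa$ of length $h$ is the triple $(h,a,\chi(pa))$. A *feature* is either a word of length $0,\dots,d-1$ or a triple in $\{1,\dots,d\}\times\Sigma\times\Sigma$. We call all such triples labels. A word $p$ and a label $(h,a,c)$ are *incident* if $p$ has length $h-1$ and $\chi(pa)=c$.

Let $\mathcal F(v)$ consist of the $d$ proper prefixes of agent $v$ and the labels of its $d$ nonempty prefixes. This set has $2d$ elements and determines $v$. Our bounds on cliques use only the following consequence of (6).

**Lemma 2.** If $u$ is an in-neighbor of $v$, then a word in $\mathcal F(u)\setminus\mathcal F(v)$ is incident with a label in $\mathcal F(v)\setminus\mathcal F(u)$.

*Proof.* In (6), the word $p'$ is incident with the label of $pa$. The word is not in $\mathcal F(v)$ because $p'\ne p$. The label is not in $\mathcal F(u)$ because $a'\ne a$. ∎

## VI. Properties of the Prefix Graphs

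**Theorem 4 (Anticipated Reward).** On any $(d,q)$-prefix graph, if the inverse curvature is at most $\beta$, then every joint plan satisfies
$$W(x)\le\gamma^{-d}dq^2f(x).$$

*Proof.* For a word $y$, let $\mathcal Z(y)\subseteq x$ be the actions of the agents with prefix $y$. Define
$$\mathcal L(pa)=\bigcup_{a'<a}\mathcal Z(pa'),\qquad \mathcal E(pa)=\bigcup_{p'<p:\ \chi(p'a)=\chi(pa)}\mathcal L(p'a).$$
Let $\mathcal U(y)$ be the union of $\mathcal E(y')$ over all nonempty prefixes $y'$ of $y$, including $y$ itself. By (6), each agent $v$ has $x_{\mathcal N_v}=\mathcal U(v)$. Put
$$W_h=\sum_{y\in\Sigma^h}\Delta\big(\mathcal Z(y)\mid\mathcal U(y)\big).$$
Then $W_0=f(x)$ and $W_d=W(x)$.

Let $y=pa$ have length $h$. By monotonicity,
$$\Delta\big(\mathcal Z(y)\mid\mathcal U(y)\big)\le\Delta\big(\mathcal Z(y)\mid\mathcal U(y)\cup\mathcal L(y)\big)+\Delta\big(\mathcal L(y)\mid\mathcal U(y)\big).$$
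Since $\mathcal U(y)=\mathcal U(p)\cup\mathcal E(y)$, applying (2) to each term on the right gives
$$\gamma\,\Delta\big(\mathcal Z(y)\mid\mathcal U(y)\big)\le\Delta\big(\mathcal Z(y)\mid\mathcal U(p)\cup\mathcal L(y)\big)+\Delta\big(\mathcal L(y)\mid\mathcal E(y)\big). \tag{7}$$

The two terms in (7) telescope in different directions.

- For fixed $p$, the first term sums over $a$ to $\Delta(\mathcal Z(p)\mid\mathcal U(p))$.
- For a fixed label, the second term sums over the words $y$ with that label to $f(\bigcup_y\mathcal L(y))\le f(x)$. This is because $\mathcal E(y)$ is exactly the union of the sets $\mathcal L$ of the preceding words with that label.

The second term vanishes when $a=0$, so at most $q(q-1)$ labels contribute at level $h$. Hence
$$\gamma W_h\le W_{h-1}+q(q-1)f(x). \tag{8}$$
Iterating gives $W_d\le\gamma^{-d}\big(1+dq(q-1)\big)f(x)\le\gamma^{-d}dq^2f(x)$. ∎

**Theorem 5 (Explicit Coloring).** Let $q$ be prime, and let
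$$\chi(p_1\cdots p_{h-1}a)=p_1+p_2a+\dots+p_{h-1}a^{h-2}\pmod q, \tag{9}$$
with the empty sum equal to zero. Then $\omega(G)\le(3d)^{8d}$.

**Theorem 6 (Random Coloring).** If $q\ge2^{80d}$, some coloring gives $\omega(G)\le2^{18d}$.

These two theorems are proved in Appendices A and B.

**A small example.** Take $d=3$, all $q^3$ words, and the coloring (9), but keep only the links of level 3. Suppose that $pa<p'a'<p''a''$ form a triangle. Then the distinct linear polynomials given by $p$ and $p'$ agree at both $a'$ and $a''$, which is impossible. Thus $k^*(G)\ge q^3/2$.

The proof of (8) applies with $\mathcal E(y)=\emptyset$ at levels 1 and 2. Here $W_2\le q^2f(x)$, so $W(x)\le(2q^2-q)f(x)/\gamma$. For $q=5$, $\beta=0$, and $\eta=1$, this graph has 125 agents and satisfies $\rho(G)\ge1/46$, while $k^*(G)\ge62.5$.

**A consequence for index coding.** In index coding on an undirected graph, each vertex $i$ wants a $t$-bit message $\xi_i$ and knows the messages of its neighbors. One broadcast $M$, a function of all the messages, must let every vertex decode. The broadcast rate is the infimum, over $t$ and all codes, of the length of $M$ divided by $t$. It is at least the independence number. The entropy method of [9], combined with Theorem 4, gives the following.

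**Corollary 1.** The undirected complement of a $(d,q)$-prefix graph $G$ has independence number $\omega(G)$ and broadcast rate at least $N/(dq^2)$. In particular, for every $\varepsilon>0$, graphs of bounded independence number can have broadcast rate $\Omega(N^{1-\varepsilon})$.

*Proof.* Take independent uniform messages, give each agent a single action, and let $f(\mathcal S)=H(M\mid\xi_j:j\notin\mathcal S)$, where $H$ is entropy. For $i\notin\mathcal S$,
$$\Delta(i\mid\mathcal S)=t-H\big(\xi_i\mid M,\ \xi_j:j\notin\mathcal S\cup\{i\}\big).$$
Thus $f$ is normalized, monotone, and submodular. Decodability gives $\Delta(i\mid\mathcal N_i)=t$, so Theorem 4 yields $Nt\le dq^2H(M)$. For the last assertion, apply Theorem 5 with fixed $d\ge2/\varepsilon$ and $N=q^d$. ∎

## VII. CONCLUSIONS

For fixed $\beta<1$ and $\eta$, with the generalized curvature unrestricted, the guarantee of [1] can be improved on suitable graphs by a factor $N\cdot2^{-\Theta(\sqrt{\log N})}$, and by no more. The graphs that attain this are designed for the purpose. We make no claim about typical patterns of message loss, and we have not optimized the constants.

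We leave two questions open. The first is whether $\rho(G)$ can stay bounded away from zero while $k^*(G)$ tends to infinity. The second is whether part 3 of Theorem 3 extends to fixed $\beta>0$, where our argument loses the factor $\gamma^{-d}$.

## APPENDICES

### Appendix A: Proof of Theorem 5

The sunflower lemma [14] states that any family of more than $m!(k-1)^m$ distinct $m$-element sets contains $k$ sets whose pairwise intersections all equal one set, the core. The parts outside the core are disjoint and are called petals. Its use in constructing Ramsey graphs goes back to Frankl [11].

For $d=1$ the graph has no links, so let $d\ge2$ and $k=9d^3$. We have
$$(2d)!\,k^{2d}\le(18d^4)^{2d}\le(3d)^{8d}.$$
A clique larger than $(3d)^{8d}$ therefore contains $k$ agents whose feature sets form a sunflower.

By Lemma 2, each pair of these agents yields an incident word and label, one in each of their petals. The petals are disjoint, so different pairs of agents yield different incidences. The petals thus contain at least $k(k-1)/2$ incidences.

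We now bound the number $e_h$ of these incidences at level $h$. The petals contain at most $k$ words of length $h-1$ and at most $k$ labels of level $h$. By (9), two distinct such words define distinct polynomials of degree less than $d$, so they are incident with at most $d$ common labels. If the label $z$ is incident with $t_z$ of the words, then $\sum_zt_z(t_z-1)\le dk^2$. The Cauchy–Schwarz inequality gives $e_h^2/k-e_h\le dk^2$, and hence
$$e_h\le k+\sqrt{dk^3}=k(1+3d^2).$$
Summing over the $d$ levels gives $(9d^3-1)/2\le d+3d^3$, which is false for $d\ge2$. ∎

### Appendix B: Proof of Theorem 6

Call a set of features *closed* if it contains every prefix of each of its words. Let $e(\mathcal S)$ be the number of incident pairs within a feature set $\mathcal S$.

**Step 1: A sparse coloring.** We claim that some coloring satisfies
$$e(\mathcal S)\le8|\mathcal S|\quad\text{for every closed }\mathcal S\text{ with }|\mathcal S|\le q^{1/4}. \tag{10}$$

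Choose all colors independently and uniformly, and fix $1\le n\le q^{1/4}$. A closed set of size $n$ can be listed so that each entry is the empty word, a one-letter extension of an earlier word, or a label. Each entry has at most $1+nq+dq^2\le q^3$ possible values. There are therefore at most $q^{3n}$ closed sets of size $n$.

In each such set, there are at most $n^{16n}\le q^{4n}$ ways to choose $8n$ distinct word–label pairs of matching level. Incidence of a pair prescribes the value of one color. Distinct pairs either concern different words $pa$ or prescribe conflicting values. Thus all $8n$ pairs are incident with probability at most $q^{-8n}$.

The probability that (10) fails is at most $\sum_{n\ge1}q^{3n+4n-8n}<1$. Fix a coloring that satisfies (10).

**Step 2: Charging the incidences.** Suppose that $\mathcal K$ is a clique with $s=2^{18d}+1$ agents. For a feature $z$, let $m(z)$ be the number of $u\in\mathcal K$ with $z\in\mathcal F(u)$. For integers $t\ge1$, put $\mathcal S_t=\{z:m(z)\ge t\}$.

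Each $\mathcal S_t$ is closed and has at most $2ds\le2^{20d}\le q^{1/4}$ elements. Summing over the incident pairs in $\mathcal S_1$ and using (10),
$$\sum_{\{z,z'\}}\min\{m(z),m(z')\}=\sum_{t\ge1}e(\mathcal S_t)\le8\sum_{t\ge1}|\mathcal S_t|=16ds. \tag{11}$$

Direct each of these pairs from the feature with smaller $m$ to the other, breaking ties arbitrarily. For $u\in\mathcal K$, let $\mathcal H(u)$ be the set of features outside $\mathcal F(u)$ that receive an arc from $\mathcal F(u)$. An arc leaving $z$ contributes to at most $m(z)$ of these sets. By (11),
$$\sum_{u\in\mathcal K}|\mathcal H(u)|\le16ds. \tag{12}$$

**Step 3: Disjoint events.** We finish with the random-subset argument used for Hansel's inequality [15]. Let $\mathcal R$ be a uniformly random subset of $\mathcal S_1$. Let $A_u$ be the event that $\mathcal R$ contains $\mathcal F(u)$ and avoids $\mathcal H(u)$. It has probability $2^{-2d-|\mathcal H(u)|}$.

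For distinct $u,v\in\mathcal K$, Lemma 2 gives an incident pair $z\in\mathcal F(u)\setminus\mathcal F(v)$ and $z'\in\mathcal F(v)\setminus\mathcal F(u)$. Depending on its direction, either $z'\in\mathcal H(u)\cap\mathcal F(v)$ or $z\in\mathcal H(v)\cap\mathcal F(u)$. In both cases $A_u$ and $A_v$ are disjoint. Convexity and (12) now give
$$1\ge\sum_{u\in\mathcal K}2^{-2d-|\mathcal H(u)|}\ge s\,2^{-18d}>1,$$
a contradiction. ∎

### Appendix C: Proof of Theorem 2

Call two disjoint sets of agents *joined* if every agent of one is adjacent to every agent of the other.

**Lemma 3.** Let $b\ge1$ be an integer, and let $\mathcal M$ be a nonempty set of agents containing no two joined sets of size $b$. Then $\rho(G)\le(3b-2)/|\mathcal M|$.

*Proof.* For $I\subseteq\mathcal M$, let $C(I)$ be the set of agents in $\mathcal M$ adjacent to every agent of $I$, with $C(\emptyset)=\mathcal M$. Then $C(I)$ is disjoint from $I$, and $|C(I)|\le b-1$ whenever $|I|\ge b$. For $T\subseteq\mathcal M$, define
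$$\varphi_I(T)=3b-2-|I|+|T\setminus C(I)|,\qquad g(T)=\min\Big\{|T|,\ \min_{|I|\le b-1}\varphi_I(T)\Big\}.$$
The function $g$ is normalized and monotone, and $g(\mathcal M)\le\varphi_\emptyset(\mathcal M)=3b-2$.

If $b\le|I|\le2b-1$, then $\varphi_I(T)\ge(b-1)+|T|-(b-1)=|T|$. Hence
$$g(T)\le\varphi_I(T)\qquad\text{whenever }|I|\le2b-1. \tag{13}$$

*Submodularity.* We check that $g(S)+g(T)\ge g(S\cup T)+g(S\cap T)$. Up to symmetry there are three cases.

- If $g(S)=|S|$ and $g(T)=|T|$, use $|S|+|T|=|S\cup T|+|S\cap T|$.
- If $g(S)=|S|$ and $g(T)=\varphi_J(T)$ with $|J|\le b-1$, use $\varphi_J(S\cup T)+|S\cap T|\le\varphi_J(T)+|S|$.
- If $g(S)=\varphi_I(S)$ and $g(T)=\varphi_J(T)$ with $|I|,|J|\le b-1$, note that $C(I\cap J)\supseteq C(I)\cup C(J)$ and $C(I\cup J)=C(I)\cap C(J)$. Checking each agent separately gives
$$|(S\cup T)\setminus C(I\cap J)|+|(S\cap T)\setminus C(I\cup J)|\le|S\setminus C(I)|+|T\setminus C(J)|.$$
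Therefore $\varphi_{I\cap J}(S\cup T)+\varphi_{I\cup J}(S\cap T)\le\varphi_I(S)+\varphi_J(T)$, and (13) applies to both terms on the left.

*Marginal rewards.* We claim that
$$g(T\cup\{i\})\ge g(T)+1\qquad\text{whenever }i\in\mathcal M\text{ and }T\subseteq C(\{i\}). \tag{14}$$
This is clear if $g(T\cup\{i\})=|T|+1$. Otherwise $g(T\cup\{i\})=\varphi_I(T\cup\{i\})$ for some $I$ with $|I|\le b-1$.

- If $i\notin C(I)$, this value is $\varphi_I(T)+1$.
- If $i\in C(I)$, then $i\notin I$ and $T\setminus C(I\cup\{i\})=T\setminus C(I)$. The value is then $\varphi_{I\cup\{i\}}(T)+1$.

In both cases (13) proves (14).

*The instance.* Give each $i\in\mathcal M$ two actions $a_i$ and $o_i$, and give every other agent one action of no value. For $0<\theta<1$, let
$$f(\mathcal S)=g(\{i:a_i\in\mathcal S\})+\theta\,|\{i:o_i\in\mathcal S\}|.$$
This objective is normalized, monotone, and submodular. By (14), every agent in $\mathcal M$ strictly prefers $a_i$ given the choices of its in-neighbors. The exact greedy plan, which is $\eta$-greedy for every $\eta\ge1$, therefore has value at most $3b-2$. Choosing every $o_i$ has value $\theta|\mathcal M|$. Let $\theta\to1$. ∎

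To prove Theorem 2, put $\tau=n^{1/(1+\log\omega)}$ and let $\mathcal M_0$ be the given set of $n$ agents. Suppose that $\mathcal M_j$ contains two joined sets of size $b_j=\lceil|\mathcal M_j|/\tau\rceil$. Their clique numbers add up to at most that of $\mathcal M_j$. Let $\mathcal M_{j+1}$ be the one with the smaller clique number, and repeat.

Each $\mathcal M_j$ is nonempty and has clique number at most $\omega/2^j$. The process therefore stops at some $j\le\log\omega$, where $|\mathcal M_j|\ge n/\tau^j\ge\tau$. Lemma 3 applies to this set and gives
$$\rho(G)\le\frac{3b_j-2}{|\mathcal M_j|}\le\frac3\tau+\frac1{|\mathcal M_j|}\le\frac4\tau.\qquad∎$$

### Appendix D: Proof of Theorem 3

By (4) with $\alpha=1$, every $(d,q)$-prefix graph satisfies
$$\rho(G)\ge\frac{\gamma^{d+1}}{2\eta\,dq^2}. \tag{15}$$

**Part 1, lower bound.** Let $N\ge2$, $r=\sqrt{\log N}$, $d=\lceil r\rceil$, and $q=2^{80d}$, so that $q^d\ge N$. Theorem 6 and (1) give a prefix graph with $N$ agents and $k^*(G)\ge N2^{-18d}$. Since $1/B(G)\ge\eta k^*(G)/\gamma^2$, inequality (15) gives
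$$\frac{\rho(G)}{B(G)}\ge\frac{\gamma^{d-1}N}{2d\,2^{178d}}=N\cdot2^{-O(r)}.$$

**Part 1, upper bound.** Let $G$ be any graph with $N$ agents. Remove cliques of size at least $2^r$, one at a time, until none remains. At most $N2^{-r}$ cliques are removed. If $n$ agents remain, then $k^*(G)\le N2^{-r}+n$.

If $n\le N2^{-r}$, then $\rho(G)k^*(G)\le2N2^{-r}$. Otherwise, Theorem 2 applied to the remaining agents gives
$$\rho(G)\le4\cdot2^{-(r^2-r)/(r+1)}\le16\cdot2^{-r}.$$
In both cases $\rho(G)k^*(G)\le16N2^{-r}$. Since $k^*(G)\ge1$, we conclude that
$$\frac{\rho(G)}{B(G)}\le16\Big(1+\frac\eta{\gamma^2}\Big)N\,2^{-\sqrt{\log N}}.$$

**Part 2.** The upper bound is Theorem 2. For the lower bound with $\omega<2^{18}$, use the graph with no links, on which (3) gives $\rho(G)=\Omega(1/N)$.

For $\omega\ge2^{18}$, take
$$d=\Big\lfloor\frac{\log\omega}{18}\Big\rfloor\ge\frac{\log\omega}{36},\qquad q=\max\big\{\lceil N^{1/d}\rceil,\,2^{80d}\big\}\le2^{80d}N^{1/d}.$$
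Theorem 6 gives a prefix graph with $N$ agents and clique number at most $\omega$. By (15), it satisfies $\rho(G)\ge cN^{-2/d}\ge cN^{-72/\log\omega}$.

**Part 3.** For each $d\ge2$, Bertrand's postulate gives a prime $q$ with $(3d)^{8/\varepsilon}\le q\le2(3d)^{8/\varepsilon}$. Use all $N=q^d$ words and the coloring (9). Theorem 5 gives $\omega(G)\le N^\varepsilon$, so $k^*(G)\ge N^{1-\varepsilon}$. Since $d\le\log N$ and $\gamma=1$, inequality (15) gives $\rho(G)\ge(\log N)^{-O(1/\varepsilon)}$. ∎
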